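# Tight Regret for Funding Public Goods with Expert Advice: Both Bounds from One Identity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li et al. fund public goods on a blockchain by consulting a panel of $n$ experts, whose membership changes in $m$ of the $T$ rounds. Their main theorem determines the optimal ranking regret up to a constant factor. We give a short, self-contained proof. For losses in $[0,1]$, all $n\ge2$ and all $0\le m<T$, we show that the minimax ranking regret lies between $B/16$ and $B$, where $B=\min\{T,\sqrt{2(m+1)T\ln n}\}$. Their protocol, tuned using $m$ and $T$, achieves the upper bound. Both bounds follow from a single identity for the Hedge algorithm. For the lower bound, the adversary runs Hedge itself and chooses losses on which the protocol does no better than Hedge. The argument is deterministic and uses no limit theorem or anti-concentration inequality.**

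***Index Terms*—Expert advice, Hedge, ranking regret, minimax lower bound, public goods.**

## I. Introduction

A blockchain community that pays for public goods has to decide how much each project receives. Li et al. [1] assign this decision to a panel of experts. Their protocol follows an expert drawn in proportion to reputation, and reduces the reputations of those who predict a project's outcome badly. In the static setting the panel is fixed. In the dynamic setting, members can be replaced.

The main result of [1] (Theorems 3 and 4 and Corollary 2 there) says that the tuned protocol has ranking regret $O(\sqrt{(m+1)T\ln n})$, and that no protocol improves on this order. Theorems 1 and 2 there cover the static case $m=0$. The upper bounds come from a potential function. The lower bounds come from a separate probabilistic argument, which has two costs.

1) *Imported tools:* Its essential step is a cited lemma that combines the multivariate central limit theorem with the asymptotics of Gaussian maxima.
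2) *Finite periods:* That lemma describes a limit, whereas the dynamic setting needs a bound for each finite period between substitutions.

Our contribution is to show that no separate tool is needed. The regret of Hedge is exactly the sum of two terms. One records how much weight the best expert has gained, and the other accumulates variances. Bounding both from above gives the familiar upper bound. We observe that an adversary can always make one of them large. Either some expert holds more than two thirds of the weight, or the panel splits into two groups of comparable weight, and penalizing either group creates variance. Since either group will do, the adversary picks one on which the protocol puts at least as much weight as Hedge does. The lower bound for Hedge then holds for every protocol.

This proves all four theorems of [1], whose numbering we keep. As in [1], losses lie in $[0,1]$. The upper bounds hold with $\eta T/8$ in place of $\eta T/2$. The lower bounds have explicit constants and hold for all $n\ge2$ and $T>m$. They are truncated at order $T$, which is unavoidable because regret never exceeds $T$.

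Section II reviews earlier proofs. Section III states the model and proves the identity. Section IV derives the four theorems, Section V compares the ingredients of the available proofs, and Section VI concludes.

## II. Background and Related Work

### A. Prediction with Expert Advice

Hedge is due to Freund and Schapire [2], building on Littlestone and Warmuth [3]. The exact decomposition of its regret in Lemma 1 is known. It underlies the analysis by mixability gaps of de Rooij et al. [4], and Balsubramani [5] gives a recent general treatment, including the expression of each gap through variances. The constant $1/8$ is that of Hoeffding's lemma [6]. We prove the little that we need of these facts.

### B. Lower Bounds from Random Losses

The textbook lower bound [7, Theorem 3.7], followed in [1], uses independent random losses and a Gaussian limit. Orabona and Pál [8] obtain a finite version from binomial tail estimates. Shayestehmanesh et al. [9] obtain one from Sudakov minoration for Bernoulli processes. The simplest earlier route that we know is the block argument of Ben-David et al. [10]. Applied to experts, it divides the rounds into $\lfloor\log_2n\rfloor$ blocks of random outcomes and uses Khintchine's inequality in each.

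### C. Lower Bounds from Potentials

The closest ideas to ours concern particular families of algorithms. Gofer and Mansour [11] bound the anytime regret of potential-based algorithms from below through the curvature of the potential. Gravin et al. [12] prove tight lower bounds for multiplicative weights by alternating between two teams of experts and by letting one expert run ahead.

Against arbitrary algorithms, Abernethy et al. [13] give a deterministic adversary for linear losses on a Euclidean ball. Kobzar et al. [14] build adversaries, including ones that pick a loss vector or its negative at random, from solutions of partial differential equations. We have not found in earlier work the argument of Theorem 1, which obtains the minimax bound directly from the Hedge identity.

### D. Ranking Regret

Ranking regret was studied by Kleinberg et al. [15]. Summing the ordinary regrets of the periods between departures is the method of [9] and [1], and we reuse it. Both papers spend half of each period on mirrored losses. That step is unnecessary here.

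## III. Model

### A. Protocol Outline

Fix integers $n\ge2$ and $T\ge1$. In round $t$, the panel $E_t$ consists of $n$ experts, indexed by $[n]=\{1,\dots,n\}$. A protocol chooses a probability vector $\boldsymbol w_t$ on $[n]$. The adversary then chooses $\boldsymbol l_t\in[0,1]^n$, and the protocol pays $\boldsymbol w_t\cdot\boldsymbol l_t$. In the funding application, $l_{t,i}$ is the normalized error of expert $i$ in predicting the value of project $t$. As in the analysis of [1], every vector in $[0,1]^n$ is allowed.

The investment protocol of [1] keeps positive reputations $r_{t,i}$, starts from $r_{1,i}=1$, and plays $w_{t,i}=r_{t,i}/\sum_k r_{t,k}$. Its parameters are $\eta>0$ and $\alpha\in[0,1)$.

### B. Static Setting and Dynamic Setting

In the *static setting*, the panel never changes. The investment protocol applies the Hedge update $r_{t+1,i}=r_{t,i}e^{-\eta l_{t,i}}$. The regret of a protocol is
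$$R(T)=\max_{j\in[n]}\sum_{t=1}^T(\boldsymbol w_t\cdot\boldsymbol l_t-l_{t,j}).$$

In the *dynamic setting*, $m$ of the rounds $2,\dots,T$ are *substitute rounds*. At the start of such a round, some experts leave forever and newcomers inherit their indices. The population therefore has at least $n+m$ experts. The adversary chooses who leaves and when. Newcomers may be selected by any rule. The substitute rounds divide time into $m+1$ *periods*, on each of which the panel is constant.

Suppose that a set $D$ of indices is replaced at the start of round $t+1$. Write $u_i=r_{t,i}e^{-\eta l_{t,i}}$ and $U=\sum_i u_i$. The investment protocol sets
$$
r_{t+1,i}=\frac{(1-\alpha)U}{n}+
\begin{cases}
0,& i\in D,\\[2pt]
\alpha u_i+\dfrac{\alpha}{n-|D|}\displaystyle\sum_{k\in D}u_k,& i\notin D.
\end{cases}\tag{1}
$$
These are equations (11) and (12) of [1]; the pseudocode there misprints one factor $1/n$ as $1/\eta$. In all other rounds, the Hedge update applies.

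For an ordering $\pi$ of the population, let $\sigma^\pi(t)$ be the index of the member of $E_t$ that comes first in $\pi$. The *ranking regret* is
$$R_\Pi(T)=\max_\pi\sum_{t=1}^T\bigl(\boldsymbol w_t\cdot\boldsymbol l_t-l_{t,\sigma^\pi(t)}\bigr).$$

### C. Reputation Update

Call a set $A\subseteq[n]$ *balanced* for a probability vector $\boldsymbol q$ if $\frac13\le\sum_{i\in A}q_i\le\frac23$. The complement of a balanced set is also balanced.

**Lemma 1.** *Let $\eta>0$ and $\boldsymbol l_1,\dots,\boldsymbol l_T\in[0,1]^n$. Let $\boldsymbol q_1,\dots,\boldsymbol q_{T+1}$ be positive probability vectors with $q_{t+1,i}\propto q_{t,i}e^{-\eta l_{t,i}}$. There are numbers $g_t\in[0,\eta^2/8]$ such that, for every $j\in[n]$,*
$$\eta\sum_{t=1}^T(\boldsymbol q_t\cdot\boldsymbol l_t-l_{t,j})=\ln\frac{q_{T+1,j}}{q_{1,j}}+\sum_{t=1}^Tg_t.\tag{2}$$
*Moreover, $g_t\ge\eta^2/16$ if $\eta\le1$ and $\boldsymbol l_t$ is the indicator of a set balanced for $\boldsymbol q_t$.*

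*Proof.* Fix $t$ and define
$$\psi(x)=x\,\boldsymbol q_t\cdot\boldsymbol l_t+\ln\sum_iq_{t,i}e^{-xl_{t,i}},\qquad g_t=\psi(\eta).$$
The logarithm of the update reads $\ln(q_{t+1,j}/q_{t,j})=\eta(\boldsymbol q_t\cdot\boldsymbol l_t-l_{t,j})-g_t$. Summing over $t$ gives (2).

We have $\psi(0)=\psi'(0)=0$, so $g_t=\eta^2\psi''(x)/2$ for some $x\in(0,\eta)$. Differentiation shows that $\psi''(x)$ is the variance of $l_{t,i}$ under weights proportional to $q_{t,i}e^{-xl_{t,i}}$. Let $\mu$ be the corresponding mean. Since $l_{t,i}^2\le l_{t,i}$,
$$0\le\psi''(x)\le\mu(1-\mu)\le\tfrac14.$$
If $\boldsymbol l_t$ is the indicator of a set of weight $p\in[\frac13,\frac23]$, then $\psi''(x)=\mu(1-\mu)$ and $\mu=p/(p+(1-p)e^x)$. For $x\le1$ this gives $0.15<\frac1{1+2e}\le\mu\le\frac23$. Hence $\psi''(x)>0.15\cdot0.85>\frac18$. □

## IV. Theoretical Analysis

We first bound the right side of (2) from below and from above, which settles the static setting. The dynamic setting follows by summing over periods.

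### A. Analysis for static setting

**Theorem 1.** *Let $n\ge2$, $0<\eta\le1$ and $\eta^2T\le4\ln n$. A deterministic adversary with losses in $\{0,1\}$ forces $R(T)\ge\eta T/16$ against every protocol. In particular, for every $T\ge1$, the choice $\eta=\min\{1,2\sqrt{(\ln n)/T}\}$ forces*
$$R(T)\ge\tfrac1{16}\min\bigl\{T,\,2\sqrt{T\ln n}\bigr\}.$$

*Proof.* The adversary maintains its own Hedge weights $\boldsymbol q_t$ with rate $\eta$, starting from the uniform vector. In round $t$ it distinguishes two cases.

*Case 1: every $q_{t,i}$ is at most $2/3$.* Then a balanced set exists: take a single expert of weight at least $1/3$, or, if there is none, collect experts until their total first reaches $1/3$. The entries of $\boldsymbol w_t-\boldsymbol q_t$ sum to zero, so their sum is nonnegative on this set or on its complement. The adversary takes $\boldsymbol l_t$ to be the indicator of such a side.

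*Case 2: some $q_{t,i}$ exceeds $2/3$.* The adversary takes $\boldsymbol l_t=\boldsymbol 0$. Its weights do not move, so this case persists to the end.

Let $j$ maximize $q_{T+1,j}$. Then $q_{T+1,j}\ge1/n$, so both terms on the right of (2) are nonnegative. If Case 1 occurs in every round, the second term is at least $\eta^2T/16$. Otherwise the first term is at least
$$\ln\frac{2n}3\ge\frac{\ln n}4\ge\frac{\eta^2T}{16},$$
where we used $n^{3/4}\ge2^{3/4}>3/2$. Either way,
$$\sum_{t=1}^T(\boldsymbol q_t\cdot\boldsymbol l_t-l_{t,j})\ge\frac{\eta T}{16}.\tag{3}$$
By construction, $\boldsymbol w_t\cdot\boldsymbol l_t\ge\boldsymbol q_t\cdot\boldsymbol l_t$ in every round. Thus $R(T)\ge\eta T/16$. □

The same identity gives the upper bound. We allow nonuniform initial weights for later use.

**Theorem 2.** *For every $\eta>0$, the Hedge update started from weights $w_{1,i}\ge c>0$ satisfies*
$$R(T)\le\frac1\eta\ln\frac1c+\frac{\eta T}8.$$
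*In particular, the static investment protocol satisfies $R(T)\le(\ln n)/\eta+\eta T/8$.*

*Proof.* Apply (2) with $\boldsymbol q_t=\boldsymbol w_t$, and use $w_{T+1,j}/w_{1,j}\le1/c$ and $g_t\le\eta^2/8$. □

Balancing the two terms gives the following.

**Corollary 1.** *With $\eta=\sqrt{8(\ln n)/T}$, the static investment protocol has regret at most $\sqrt{(T/2)\ln n}$.*

### B. Analysis for dynamic setting

**Theorem 3.** *Let $n\ge2$ and $0\le m<T$. A deterministic adversary with losses in $\{0,1\}$, replacing one expert in each of exactly $m$ rounds, forces*
$$R_\Pi(T)\ge\tfrac1{16}\min\bigl\{T,\sqrt{2(m+1)T\ln n}\bigr\}$$
*against every protocol.*

*Proof.* Divide the rounds into $m+1$ nonempty periods whose lengths satisfy $T_b\le\lceil T/(m+1)\rceil\le2T/(m+1)$. Put $\eta=\min\{1,\sqrt{2(m+1)(\ln n)/T}\}$, so that $\eta^2T_b\le4\ln n$.

In period $b$, start the adversary of Theorem 1 afresh. It yields an expert $e_b$ whose loss in that period is at least $\eta T_b/16$ below the protocol's. If $b\le m$, replace $e_b$ when the period ends.

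The experts $e_1,\dots,e_{m+1}$ are distinct. An ordering that begins with them selects $e_b$ throughout period $b$, because $e_1,\dots,e_{b-1}$ have left. Hence $R_\Pi(T)\ge\sum_b\eta T_b/16=\eta T/16$. □

**Theorem 4.** *For every $\eta>0$ and $\alpha\in[0,1)$, and for any $m$ substitute rounds, the investment protocol satisfies*
$$R_\Pi(T)\le\frac{m+1}\eta\ln\frac n{1-\alpha}+\frac{\eta T}8.$$

*Proof.* The reputations in (1) are each at least $(1-\alpha)U/n$, and their sum is at most $U$. Thus every period, including the first, starts with all weights at least $(1-\alpha)/n$. Within a period, the protocol runs Hedge and each ordering selects one fixed expert. Apply Theorem 2 with $c=(1-\alpha)/n$ to each period and add. □

Take $\alpha=0$ and $\eta=\sqrt{2(m+1)(\ln n)/T}$, as in [1]. The bound of Theorem 4 becomes $\frac58\sqrt{2(m+1)T\ln n}$. Together with Theorem 3 and the trivial bound $R_\Pi(T)\le T$, this gives the main result.

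**Corollary 2.** *Let $n\ge2$, $0\le m<T$ and $B=\min\{T,\sqrt{2(m+1)T\ln n}\}$. With the parameters above, the investment protocol has ranking regret at most $B$. Every protocol has worst-case ranking regret at least $B/16$. In particular, the minimax ranking regret is $\Theta(\sqrt{(m+1)T\ln n})$ whenever $T\ge(m+1)\ln n$.*

**Remark on the adversary.** Our adversary uses $\boldsymbol w_t$ but never the sampled expert. If $\boldsymbol w_t$ is determined by the history, the adversary of [1] can compute it. The lower bounds also hold in expectation when the weights are privately randomized and hidden. In Case 1, choose between the balanced set and its complement by an independent fair coin, and make all other choices by a fixed rule. Inequality (3) holds for every outcome of the coins, because its proof does not use which side was chosen. Moreover, $\mathbb E[(\boldsymbol w_t-\boldsymbol q_t)\cdot\boldsymbol l_t]=0$ in every round. Theorems 1 and 3 follow for the expected regret. The losses and the replaced indices now depend only on the coins, so this adversary is oblivious.

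## V. Comparison of Proofs

Each route to Corollary 2 uses an analysis of Hedge for the upper bound and a sum over periods. Table I lists what each needs in addition for the static lower bound.

**TABLE I. Additional ingredients of the lower bound**

| Proof | Construction | Additional estimate |
|---|---|---|
| [1], [7] | Independent random losses | Central limit theorem and Gaussian maxima |
| [8] | Independent random losses | Binomial tails, Stirling's formula and Mills' ratio |
| [9] | Independent random losses | Sudakov minoration for Bernoulli processes |
| [14] | Symmetric random losses | Heat potential, derivative bounds and Gaussian maxima |
| [10] | Experts coded as bit strings, blocks of random outcomes | Khintchine's inequality |
| This paper | A balanced set or its complement | The variance already used for the upper bound exceeds $1/8$ |

The block argument is short once Khintchine's inequality is granted, but that inequality is what supplies its factor $\sqrt T$. A self-contained version must prove it, round $n$ and $T$ to fit the blocks, and average over the outcomes. None of these steps occurs in the proof of Theorem 1. There the rate $\sqrt{T\ln n}$ comes from balancing $(\ln n)/\eta$ against $\eta T$, just as it does in the upper bound.

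The constant $1/16$ is not optimal. In particular, we do not recover the sharp limiting constant of [7], [8]. The lower-bound theorems of [1] assert only an unspecified universal constant, so this loses nothing from their statements.

## VI. Conclusion

We have derived the static and dynamic regret bounds of Li et al. from one identity and one application of Taylor's formula. For losses in $[0,1]$ and at least two experts, the tuned investment protocol is within a factor of $16$ of the minimax ranking regret, for every horizon and every feasible number of substitute rounds.

## References

[1] J. Li, Y. Cheng, W. Huang, M. Zhang, J. Fan, X. Deng, J. Xie, and J. Zhang, "Decentralized funding of public goods in blockchain system: Leveraging expert advice."

[2] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, no. 1, pp. 119–139, 1997.

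[3] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, no. 2, pp. 212–261, 1994.

[4] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *Journal of Machine Learning Research*, vol. 15, 2014. arXiv:1301.0534.

[5] A. Balsubramani, "The concentration game: Bayesian updating, regret, and information," arXiv:2608.18061, 2026.

[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[7] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] F. Orabona and D. Pál, "Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice," arXiv:1511.02176, 2015.

[9] H. Shayestehmanesh, S. Azami, and N. A. Mehta, "Dying experts: Efficient algorithms with optimal regret bounds," in *NeurIPS*, 2019. arXiv:1910.13521.

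[10] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *COLT*, 2009.

[11] E. Gofer and Y. Mansour, "Lower bounds on individual sequence regret," *Machine Learning*, 2016. Preliminary version in *ALT*, 2012.

[12] N. Gravin, Y. Peres, and B. Sivan, "Tight lower bounds for multiplicative weights algorithmic families," in *ICALP*, 2017. arXiv:1607.02834.

[13] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *COLT*, 2008.

[14] V. A. Kobzar, R. V. Kohn, and Z. Wang, "New potential-based bounds for prediction with expert advice," in *COLT*, 2020. arXiv:1911.01641.

[15] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, vol. 80, pp. 245–272, 2010.
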